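\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\begin{document}

\title[Functionals of random fields over convex windows]{Uniform convergence of weighted functionals of long-range dependent fields over convex windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study weighted integrals and lattice sums of $G(\xi)$ simultaneously over all convex subsets of a growing cube in $\R^n$, $n\ge2$. Here $\xi$ is an isotropic Gaussian field whose covariance is positive and regularly varying with index $-\alpha$, $G(\xi)$ is centred and has all moments and Hermite rank $m$, $\beta=m\alpha<n$, and the rescaled weights converge uniformly to a non-zero continuous function. We prove that the integrals satisfy a functional non-central limit theorem if and only if $\beta<\min\{(n+3)/2,4\}$. The normalised sums are uniformly close to the integrals if $\beta<4n/(n+1)$, and their supremum diverges if $\beta>4n/(n+1)$. Thus the two functionals always have the same functional limit in dimensions two and three, while for every $n\ge4$ there is a range of memory in which the integrals converge and the sums do not. The results are applied to sojourn measures.
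\end{abstract}
\maketitle

\section{Introduction}
Many statistics of spatial data, such as sample moments, regression estimators and volumes of excursion sets, are weighted integrals of a transformed random field over an observation window. In practice they are computed as sums over a grid. It is therefore important to know when limit theorems pass from integrals to sums and back.

Under long-range dependence these statistics need a non-standard normalisation and can have non-Gaussian limits. This was discovered by Rosenblatt~\cite{Ros}. Taqqu~\cite{Taq} and Dobrushin and Major~\cite{DM} identified the limits as multiple Wiener--It\^o integrals. Weighted functionals and sojourn measures of random fields were studied in~\cite{IL,LO,MS}, among many other works.

Leonenko and Taufer~\cite{LT} compared sums with integrals for a family of Gaussian processes. Alodat and Olenko~\cite{AO17} proved that weighted sums and integrals of long-range dependent fields over rectangles are equivalent in mean square, with the aim of translating limit theorems between the two settings. They asked about other windows and treated a wide class of them in~\cite{AO19}. In these results the shape of the window is fixed in advance. They do not apply when the window is estimated from the same data, or when one scans many windows for an anomalous region. Such problems need convergence that is uniform over a class of windows, and the natural nonparametric class in this theory is that of all convex sets.

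Functional limit theorems for long-range dependent fields are known for rectangles, see, for example, Lavancier~\cite{Lav}. For larger classes, Alexander and Pyke~\cite{AP}, El Machkouri, Voln\'y and Wu~\cite{EVW}, and Bierm\'e and Durieu~\cite{BD} obtained Gaussian limits for smoothed or weighted sums of independent and weakly dependent variables under entropy conditions. Dudley~\cite{D73,D79} showed that white noise is continuous on the convex subsets of a cube in $\R^n$ for $n=2$ and unbounded for $n\ge3$. The usual methods give little in our setting. Convex sets have entropy of order $h^{-(n-1)/2}$ at Hausdorff distance $h$, see~\cite{Bro}. Hence chaining along Hausdorff nets in the $m$-th Wiener chaos requires $m(n-1)<4$, which already excludes Rosenblatt-type limits in $\R^3$. If the transformed field has covariance of order $\|t\|^{-\beta}$, a Whitney decomposition into cubes requires $\beta<2$, which covers the long-range dependent range $\beta<n$ only in the plane.

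In this paper we find the exact thresholds in all dimensions $n\ge2$. Put
\begin{equation}\label{thr}
\beta_c=\min\Big\{n,\frac{n+3}{2},4\Big\},\qquad \beta_d=\min\Big\{n,\frac{4n}{n+1}\Big\}.
\end{equation}
We assume a positive regularly varying covariance, a transformation with all moments, and weights with a continuous non-zero limit (Assumptions~\ref{a1}--\ref{a3}). No spectral density is needed. For every Hermite rank and $0<\beta<n$ we prove the following.
\begin{itemize}
\item The integrals converge as processes indexed by convex sets if and only if $\beta<\beta_c$. We also find the H\"older exponent of the limit (Theorem~\ref{t3}).
\item The sums are uniformly equivalent to the integrals if $\beta<\beta_d$. Their normalised supremum diverges if $\beta>\beta_d$, also when the grid is replaced by any separated and relatively dense set. At $\beta=\beta_d$ the equivalence fails if the slowly varying factor of the covariance is bounded (Theorem~\ref{t4}).
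\item The equivalence holds for all $\beta<\beta_c$ if each observation is weighted by the part of its grid cell that lies in the window (Theorem~\ref{t5}).
\end{itemize}
For $n=2,3$ both thresholds equal $n$. So the equivalence found in~\cite{AO17} is uniform over convex windows in the whole long-range dependent range, although in $\R^3$ there is no such limit theorem for independent data. For $n\ge4$ we have $\beta_d<\beta_c$. Between these values the integrals have a functional limit and the sums have none, even though the two are equivalent on each fixed window.

The proof writes the indicator of a convex body as a sum of smooth bumps carried by thin boxes. It is inspired by the cap coverings of B\'ar\'any and Larman~\cite{BL88}; a similar partition of unity was used in computational geometry in~\cite{AM}. We obtain the boxes from a self-concordant barrier~\cite{NN94} and control their shapes by one Jacobian estimate. For sums we also extend Andrews' bound~\cite{And} from the vertices of a lattice polytope to lattice points near its boundary. The lower bounds use the classical device of removing disjoint caps, as in Schmidt~\cite{Sch} and Dudley~\cite{D79}. The exponent $n(n-1)/(n+1)$ behind $\beta_d$ is familiar from~\cite{And,Sch} and from Stute's theorem on independent samples~\cite{Stu}.

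Section 2 contains the assumptions and the facts about a fixed window. In Section 3 we prove maximal inequalities over convex sets for general random measures. Section 4 gives the limit theorems. Section 5 treats the growth of maximal functionals and sojourn measures, and Section 6 lists open problems.

\section{Long-range dependent random fields and their functionals over a fixed window}
Throughout, $n\ge2$, $Q=[0,1]^n$, $T\ge1$ and $\Lambda_T=T^{-1}\Z^n$. We write $|A|$ for the Lebesgue measure, $\#A$ for the cardinality, $\|x\|$ for the Euclidean norm, and $\|Y\|_p$ for the norm in $L_p(\Omega)$, $p<\infty$. The letters $C$ and $c$ denote positive constants which do not depend on $T$, on the windows, or on scale parameters. A \emph{box} is a closed rectangular parallelepiped of arbitrary orientation. For a signed measure $\nu$ we put $\nu(f)=\int f\,d\nu$.

Let $\K$ be the family of non-empty compact convex subsets of $Q$ with the Hausdorff metric $\rho$. It is a compact metric space. The spaces $C(\K)$ and $\ell^\infty(\K)$ of continuous and of bounded functions carry the supremum norm.

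\begin{assumption}\label{a1}
The field $\xi(t)$, $t\in\R^n$, is measurable, mean-square continuous, centred and Gaussian, with $\E\xi(s)\xi(t)=B(\|s-t\|)$. Here $B(0)=1$ and $B(r)=r^{-\alpha}L(r)$ for $r>0$, where $\alpha>0$ and $L$ is positive and slowly varying at infinity.
\end{assumption}

Let $\phi$ be the standard normal density and $H_j$ the Hermite polynomials with leading coefficient one. A centred function $G\in L_2(\R,\phi(w)dw)$ has the expansion $G=\sum_{j\ge1}C_jH_j/j!$. Its Hermite rank is the least $j$ with $C_j\ne0$.

\begin{assumption}\label{a2}
The variable $G(\xi(0))$ is centred and has moments of all orders, $G$ has Hermite rank $m\ge1$, and $\beta=m\alpha<n$.
\end{assumption}

\begin{assumption}\label{a3}
The non-random Borel functions $g_T$ are uniformly bounded, vanish outside $Q$, and converge uniformly on $Q$, as $T\to\infty$, to a continuous function $g^*\not\equiv0$.
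\end{assumption}

\begin{remark}
Centred polynomials and indicators satisfy the moment condition. The weights in~{\rm\cite{AO17}} correspond to $g_T(x)=g(Tx)/g(T,\dots,T)$, $x\in Q$.
\end{remark}

Put $d_T=T^nB^{m/2}(T)=T^{n-\beta/2}L^{m/2}(T)$. The integral and additive functionals are the random signed measures on $Q$ given by
\[
X_T(A)=\frac1{d_T}\int_{TA}g_T(t/T)G(\xi(t))\,dt,\qquad
\tilde X_T(A)=\frac1{d_T}\sum_{i\in TA\cap\Z^n}g_T(i/T)G(\xi(i)).
\]
Their limit is $X(A)=Z(g^*\one_A)$, $A\subset Q$, where
\[
Z(f)=\frac{C_mc_1^{m/2}}{m!}\int_{\R^{nm}}'\hat f(\lambda_1+\dots+\lambda_m)\prod_{j=1}^m\frac{W(d\lambda_j)}{\|\lambda_j\|^{(n-\alpha)/2}},\qquad
c_1=\frac{\Gamma(\frac{n-\alpha}2)}{2^\alpha\pi^{n/2}\Gamma(\frac\alpha2)}.
\]
Here $\hat f(\lambda)=\int e^{i\langle\lambda,x\rangle}f(x)dx$, and $\int'$ is the multiple Wiener--It\^o integral with respect to the complex Gaussian white noise $W$. For bounded $f$ with compact support,
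\begin{equation}\label{var}
\E Z^2(f)=\frac{C_m^2}{m!}\iint f(x)f(y)\|x-y\|^{-\beta}dx\,dy.
\end{equation}

The next inequality is a weighted form of an estimate of Nourdin and Nualart~\cite{NoNu}, and we follow their argument.

\begin{lemma}\label{l1}
Let Assumption~{\rm\ref{a1}} hold, $p\ge2$, and let $G$ be centred with Hermite rank at least $m$. For every finite signed measure $\mu$ with compact support,
\[
\Big\|\int G(\xi(t))\mu(dt)\Big\|_p^2\le C\|G(\xi(0))\|_p^2\iint B^m(\|s-t\|)\,|\mu|(ds)\,|\mu|(dt),
\]
where $C$ depends only on $m$ and $p$.
\end{lemma}
\begin{proof}
By density it suffices to treat polynomials $G$. Represent $\xi(t)$ by unit vectors $e_t$ in the Hilbert space of an isonormal process, with Malliavin derivative $D$ and divergence $\delta$. Put $G_m=\sum_{j\ge m}C_jH_{j-m}/j!$. By Lemmas 2.1 and 2.2 of~\cite{NoNu} and their proofs, $G(\xi(t))=\delta^m(G_m(\xi(t))e_t^{\otimes m})$ and $\|G_m^{(k)}(\xi(0))\|_p\le C\|G(\xi(0))\|_p$ for $0\le k\le m$. So our integral is $\delta^m(v)$ with $v=\int G_m(\xi(t))e_t^{\otimes m}\mu(dt)$. Meyer's inequality~\cite[(2.8)]{NoNu} bounds $\|\delta^m(v)\|_p$ by $C$ times the sum of the $L_p$ norms of $D^kv$, $0\le k\le m$. The squared Hilbert norm of $D^kv$ is
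\[
\iint G_m^{(k)}(\xi(s))G_m^{(k)}(\xi(t))B^{m+k}(\|s-t\|)\,\mu(ds)\,\mu(dt).
\]
It remains to apply Minkowski's inequality in $L_{p/2}$, H\"older's inequality and $B\le1$.
\end{proof}

For $0<\gamma<n$ and a bounded Borel set $A$ define
\[
\sigma^2(A)=\int_A\int_A\frac{dx\,dy}{\|x-y\|^{\gamma}},\qquad
\sigma_T^2(A)=T^{-2n}\sum_{x,y\in A\cap Q\cap\Lambda_T}\big(\|x-y\|+T^{-1}\big)^{-\gamma}.
\]
Let $\beta<\gamma<n$. As $B$ is positive and continuous, Potter's bounds~\cite[Theorem 1.5.6]{BGT} give
\begin{equation}\label{pot}
B^m(Tr)\le CB^m(T)(r+T^{-1})^{-\gamma},\qquad 0\le r\le\sqrt n.
\end{equation}
Under Assumptions~\ref{a1}--\ref{a3}, Lemma~\ref{l1} then yields, for all $p\ge2$,
\begin{equation}\label{mom}
\|X_T(A)\|_p\le C\sigma(A),\qquad \|\tilde X_T(A)\|_p\le C\sigma_T(A).
\end{equation}
In the same way, using $2|b_ib_j|\le b_i^2+b_j^2$, we get for real $b_i$, $i\in TQ\cap\Z^n$,
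\begin{equation}\label{schur}
\Big\|d_T^{-1}\sum_ib_iG(\xi(i))\Big\|_p^2\le CT^{-n}\sum_ib_i^2.
\end{equation}

The following theorem is essentially contained in~\cite{DM,AO17,AO19}. We include the short deduction because our assumptions differ slightly.

\begin{theorem}\label{t1}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold. For Jordan-measurable $A\subset Q$ and all $p\ge2$ we have $\|\tilde X_T(A)-X_T(A)\|_p\to0$ as $T\to\infty$. On such sets the finite-dimensional distributions of $X_T$ and $\tilde X_T$ converge to those of $X$.
\end{theorem}
\begin{proof}
The covariance of $G(\xi(Tx))$ and $G(\xi(Ty))$ is $\sum_{j\ge m}C_j^2B^j(T\|x-y\|)/j!$. Divided by $B^m(T)$, it tends to $C_m^2\|x-y\|^{-\beta}/m!$ uniformly over $x,y\in Q$ with $\|x-y\|\ge\varepsilon$. By~\eqref{pot}, the other pairs contribute at most $C(\varepsilon+T^{-1})^{n-\gamma}$ to each of $\E X_T^2(A)$, $\E X_T(A)\tilde X_T(A)$ and $\E\tilde X_T^2(A)$. By convergence of Riemann sums, all three tend to $\E X^2(A)$. This proves the first claim for $p=2$, and~\eqref{mom} extends it to all $p$.

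By~\cite[Theorem $1'$]{DM}, the sums of $d_N^{-1}G(\xi(i))$ over the cubes $N(j+[0,1)^n)$, $j\in\Z^n$, converge jointly to $Z(\one_{j+[0,1)^n})$ as the integer $N$ tends to infinity. Let $f_k$ be a step function on the cubes of side $1/k$ that tile $[0,1)^n$, and take $N=\lfloor T/k\rfloor$. By scaling, $d_T^{-1}\sum_if_k(i/(kN))G(\xi(i))$ converges in law to $Z(f_k)$. A linear combination $f$ of functions $g^*\one_A$ is Riemann integrable, and we can choose $f_k\to f$ in $L_2(Q)$. By~\eqref{schur}, the corresponding combination of the $\tilde X_T(A)$ differs from the last sum by at most $C\|f-f_k\|_{L_2(Q)}+o(1)$ in $L_2(\Omega)$. Also $Z(f_k)\to Z(f)$ by~\eqref{var}. Letting $k\to\infty$ proves the second claim.
\end{proof}

\section{Decomposition of convex windows and maximal inequalities}
This section shows that moment bounds on boxes control a random measure on all convex sets at once. Gaussianity is not used.

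Let $\K^+$ be the family of compact convex subsets of $Q^+=[-1,2]^n$ with non-empty interior, and fix $K\in\K^+$. The universal barrier $F$ of Nesterov and Nemirovskii~\cite{NN94} is a smooth function on $\inte K$ with positive definite Hessian $F''$. It is an $n$-self-concordant barrier by Lee and Yue~\cite[Theorem 2]{LY}. For $x\in\inte K$ put
\[
|u|_x=\langle F''(x)u,u\rangle^{1/2},\qquad E(x,r)=\{y\in\R^n:|y-x|_x<r\}.
\]
We need only the following standard properties of such barriers, see~\cite[Theorems 4.1.5, 4.1.6 and 4.2.5]{Nes}; the third is part of the definition.
\begin{itemize}
\item[(F1)] $E(x,1)\subset\inte K$.
\item[(F2)] If $y\in E(x,r)$ and $r<1$, then $(1-r)|u|_x\le|u|_y\le(1-r)^{-1}|u|_x$.
\item[(F3)] $|\langle\nabla F(x),u\rangle|\le\sqrt n\,|u|_x$.
\item[(F4)] If $x+u\in K$ and $\langle\nabla F(x),u\rangle\ge0$, then $|u|_x\le n+2\sqrt n$. In particular, $|u|_x\le3n$ if both points $x\pm u$ lie in $K$.
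\end{itemize}
Let $a_1(x)\ge\dots\ge a_n(x)$ be the semi-axes of $E(x,1)$, and write $a(x)=a_n(x)$. By (F1), (F4) and (F2),
\begin{equation}\label{ax}
a(x)\le\dist(x,\partial K)\le3n\,a(x),\qquad \frac12\le\frac{a_j(y)}{a_j(x)}\le2\quad\text{for }y\in E(x,1/2).
\end{equation}
In this section $s$ runs over the dyadic numbers $2,1,\frac12,\frac14,\dots$.

\begin{lemma}\label{l2}
There are families $\mathcal P_s$ of at most $Cs^{-C}$ boxes, with half-sides at least $s/2$, that have the following property. For every $K\in\K^+$ there are countably many points $x_i\in\inte K$, smooth functions $\psi_i\ge0$ and boxes $P_i$ such that
\begin{itemize}
\item[(i)] $\sum_i\psi_i=\one_{\inte K}$, $\supp\psi_i\subset E(x_i,1/4)$, and each of the sets $E_i=E(x_i,1/2)$ meets at most $C$ others;
\item[(ii)] $|\partial_{u_1}\cdots\partial_{u_k}\psi_i|\le C|u_1|_{x_i}\cdots|u_k|_{x_i}$ for $k\le n$ and all $u_1,\dots,u_k\in\R^n$;
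\item[(iii)] $E(x_i,1)\subset P_i\subset E(x_i,5\sqrt n)$, and the $j$-th half-side of $P_i$ lies between $a_j(x_i)$ and $3a_j(x_i)$;
\item[(iv)] $P_i\in\mathcal P_s$ for all $i$ in $I_s=\{i:s/2<a(x_i)\le s\}$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a maximal family of pairwise disjoint ellipsoids $E(x_i,1/20)$. It is countable. For each $x\in\inte K$ the ellipsoid $E(x,1/20)$ meets one of them, and two applications of (F2) give $|x-x_i|_{x_i}<\frac1{20}(1+(20/19)^2)<\frac18$. If $E_i$ meets $E_j$, then the norms at $x_i$ and $x_j$ differ by a factor of at most $4$. So $E(x_j,1/20)$ lies in $E(x_i,3)$ and contains a translate of $E(x_i,1/80)$. Comparing volumes bounds the number of such $j$ by $240^n$.

Fix a smooth function $0\le\omega\le1$ on $\R^n$ which equals $1$ for $\|x\|\le1/8$ and is supported in $\|x\|<1/4$. Put $\omega_i(x)=\omega(F''(x_i)^{1/2}(x-x_i))$ and $\psi_i=\omega_i\prod_{j<i}(1-\omega_j)$. Then (i) holds. On $E_i$ only boundedly many factors differ from $1$, and their norms are comparable, so (ii) follows from the Leibniz rule.

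For $i\in I_s$ take the box with centre $x_i$, the axes of $E(x_i,1)$ and half-sides $2a_j(x_i)>s$. Its centre, half-sides and orthonormal frame range over fixed bounded sets. Replace them by nearest elements of fixed $cs$-nets of these sets. This moves the points of the box by at most $Ccs$. For small $c$ the new box $P_i$ therefore satisfies (iii), and there are at most $Cs^{-C}$ possible results.
\end{proof}

We fix such a decomposition for each $K\in\K^+$ and define the smooth functions
\[
\Psi_{K,h}=\sum_{i:\,a(x_i)>h}\psi_i,\qquad h>0.
\]
The sum is finite, and $\Psi_{K,2}=0$. By Lemma~\ref{l2}, (F2) and~\eqref{ax}, for $x\in\inte K$ and $k\le n$,
\begin{gather}
\Psi_{K,h}(x)=0\ \text{ if }\dist(x,\partial K)\le h/2,\qquad \Psi_{K,h}(x)=1\ \text{ if }\dist(x,\partial K)>6nh,\label{psi1}\\
|\partial_{u_1}\cdots\partial_{u_k}\Psi_{K,h}(x)|\le C\min\Big\{\prod_{l=1}^k|u_l|_x,\ h^{-k}\prod_{l=1}^k\|u_l\|\Big\}.\label{psi2}
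\end{gather}

The boxes $P_i$ can have very different shapes. The next lemma shows that, up to an arbitrarily small loss in the exponent, their total energy obeys the same bound as for a ball. Put
\[
\kappa(\gamma)=\min\Big\{1-\frac\gamma4,\ \frac{n+3-2\gamma}4\Big\}.
\]
For $\gamma<n$ we have $\kappa(\gamma)>0$ exactly when $\gamma<\beta_c$.

\begin{lemma}\label{l3}
If $0<\gamma<n$ and $\delta<\kappa(\gamma)$, then $\sum_{i\in I_s}\sigma(P_i)\le Cs^{\delta}$ for all $s$ and all $K\in\K^+$.
\end{lemma}
\begin{proof}
Choose $\theta_n$ slightly larger than $\max\{0,\gamma-n+1\}$, and put $\theta_j=(\gamma-\theta_n)/(n-1)$ for $j<n$. Then all $\theta_j$ lie in $(0,1)$, their sum is $\gamma$, and $1-(\gamma+\theta_n)/4\ge\delta$. In the coordinates of the box $P_i$ we have $\|z\|^{-\gamma}\le\prod_j|z_j|^{-\theta_j}$. Hence, by (iii) and~\eqref{ax},
\[
\sigma(P_i)\le C|P_i|\prod_{j=1}^na_j(x_i)^{-\theta_j/2}\le C\int_{E_i}\prod_{j=1}^na_j(x)^{-\theta_j/2}dx.
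\]
For $i\in I_s$ the sets $E_i$ have bounded overlap and lie in $U_s=\{x:s/4<a(x)\le2s\}$. On $U_s$,
\[
a_j^{-\theta_j/2}\le s^{-\theta_j/4}(1+sa_j^{-2})\quad(j<n),\qquad a_n^{-\theta_n/2}\le Cs^{1-\theta_n/2}(1+sa_n^{-2}).
\]
As the $a_j^{-2}$ are the eigenvalues of $F''$, we obtain
\[
\sum_{i\in I_s}\sigma(P_i)\le Cs^{1-(\gamma+\theta_n)/4}\int_{U_s}\det\big(\mathrm{Id}+sF''(x)\big)dx.
\]
The determinant is the Jacobian of the map $x\mapsto x+s\nabla F(x)$, which is injective because $F$ is convex. By (F3), $s\|\nabla F(x)\|\le s\sqrt n/a(x)\le4\sqrt n$ on $U_s$. So the last integral is the volume of a subset of the $4\sqrt n$-neighbourhood of $Q^+$, and it is bounded.
\end{proof}

A box thinner than the mesh can contain many more lattice points than its volume suggests, so sums need an arithmetic estimate. We shall use the following fact. If $S=-S$ is compact and convex, $\Gamma$ is a lattice and $R\ge1$, then
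\begin{equation}\label{dbl}
\#\big((x+RS)\cap\Gamma\big)\le C\,\#(S\cap\Gamma),\qquad x\in\R^n,
\end{equation}
where $C$ depends only on $n$ and $R$. Indeed, $x+RS$ is covered by $C$ translates of $S/2$, and differences of points in one translate lie in $S$.

We also use Andrews' theorem~\cite{And}: a polytope $\Pi\subset\R^d$, $d\ge2$, with non-empty interior and vertices in $\Z^d$ has at most $C|\Pi|^{(d-1)/(d+1)}$ vertices, where $C$ depends only on $d$.

\begin{lemma}\label{l4}
Let $K\subset\R^n$ be a compact convex set of diameter at most $r$, where $r\ge1$. For $z\in A=K\cap\Z^n$ put $N(z)=\#\{u\in\Z^n:z+u\in K,\ z-u\in K\}$. Then, for all integers $k\ge1$,
\begin{equation}\label{shallow}
\#\{z\in A:N(z)\le k\}\le Ck^{\frac2{n+1}}\,r^{\frac{n(n-1)}{n+1}}.
\end{equation}
Consequently, $\sum_{z\in A}N(z)^{-1/2}\le Cr^{n-\beta_d/2}\log(2r)$.
\end{lemma}
\begin{proof}
Let $D(z)$ be the half-space depth of $z\in A$, that is, the least number of points of $A$ in a closed half-space whose boundary passes through $z$.

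\emph{Step 1: $D(z)\le CN(z)$.} We may take $z=0$. Consider the probability measures on $A$ with all atoms at most $1/D(0)$. Their barycentres form a compact convex set. It meets every half-space $\{\langle v,\cdot\rangle\ge0\}$, as the uniform measure on the points of $A$ in this half-space shows. By the separation theorem it contains $0$. So there is a random vector $Y\in A$ with $\E Y=0$ and all atoms at most $1/D(0)$.

The zonoid $S=\{\E[f(Y)Y]:0\le f\le1\}$ is compact and convex. It lies in $K$ because $0\in K$, and it is symmetric because $\E Y=0$. For each linear functional $l$ we have $\max_Sl=\frac12\E|l(Y)|$. In particular, $Y$ lies in the span of $S$ almost surely. By Auerbach's lemma this span has a basis consisting of elements of $S$ whose dual functionals $l_j$ satisfy $|l_j|\le1$ on $S$. The norm with unit ball $S$ is at most $\sum_j|l_j|$, and $\E\sum_j|l_j(Y)|\le2n$. Hence $\PP(Y\in4nS)\ge1/2$, so $4nS$ contains at least $D(0)/2$ lattice points. By~\eqref{dbl}, $D(0)\le C\#(S\cap\Z^n)\le CN(0)$.

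\emph{Step 2: points of small depth.} By Step 1 it suffices to prove~\eqref{shallow} with $D$ in place of $N$. As $\#A\le Cr^n$, we may assume that $k\le r^n$. Choose a prime $q\in(2k,4k]$ and a uniformly distributed $w\in(\Z/q\Z)^n$. The random lattice $\Gamma=\{u\in\Z^n:\langle w,u\rangle\equiv0\bmod q\}$ has at most $q$ cosets, and $\PP(u\in\Gamma)=1/q$ for $u\notin q\Z^n$.

Let $D(z)\le k$ and let $H$ be a half-space that realises the depth. If $y\in A\cap H$ and $y\ne z$, then $y-z\notin q\Z^n$, since otherwise the segment $[z,y]$ would contain more than $k$ points of $A\cap H$. So, with probability at least $1-k/q>1/2$, the point $z$ is the only point of $A\cap(z+\Gamma)$ in $H$. It is then a vertex of $\conv(A\cap(z+\Gamma))$. Thus $\#\{z:D(z)\le k\}$ is at most twice the expected total number of vertices of these polytopes over all cosets.

Translate one such polytope $\Pi$ so that $0$ is a vertex. Let $V$ be its span, $d=\dim V$, and $J=\#\{u\in\Gamma:\|u\|\le r\}\ge1$. Suppose that $d\ge2$, and normalise the volume in $V$ so that $\Gamma\cap V$ has determinant one. By averaging over translations in $V$, some translate of $\Pi$ contains at least $\mathrm{vol}(\Pi)$ points of $\Gamma$. Their differences have length at most $r$, so $\mathrm{vol}(\Pi)\le J$. By Andrews' theorem $\Pi$ has at most $CJ^{(n-1)/(n+1)}$ vertices, and this is also true for $d\le1$. Since $q\le4r^n$,
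\[
\E J\le(2r+1)^n/q+(2r/q+1)^n\le Cr^n/q.
\]
Jensen's inequality gives $\#\{z:D(z)\le k\}\le Cq(r^n/q)^{(n-1)/(n+1)}$, which proves~\eqref{shallow}.

Finally, $1\le N(z)\le Cr^n$. Hence $\sum_zN(z)^{-1/2}$ is at most $Cr^{n(n-1)/(n+1)}\sum_kk^{2/(n+1)-1/2}$, where $k$ runs over the powers of two up to $Cr^n$. This is $O(r)$ for $n=2$, $O(r^{3/2}\log(2r))$ for $n=3$, and $O(r^{n(n-1)/(n+1)})$ for $n\ge4$.
\end{proof}

\begin{lemma}\label{l5}
Let $0<\gamma<\beta_d$ and $K\in\K^+$. Denote by $I^*$ the set of $i$ such that $a(x_i)\le1/T$ and $\supp\psi_i$ meets $\Lambda_T$. Then
\[
\sum_{i\in I^*}\sigma_T(P_i)\le CT^{\gamma/\beta_d-1}\log^2(2T).
\]
\end{lemma}
\begin{proof}
Let $\ell$ run over the powers of two in $[1,T]$. For $z\in K\cap\Lambda_T$ let $N_\ell(z)$ be the number of $u\in\ell\Lambda_T$ such that both points $z\pm u$ lie in $K$.

Fix $i\in I^*$ and put $k_i=\#(E_i\cap\Lambda_T)$. There is a lattice point $z_i\in E(x_i,1/4)$, and $E_i$ contains $z_i+\{u:|u|_{x_i}\le1/4\}$. By~\eqref{dbl}, the ellipsoid $E(x_i,11n)\supset P_i$ contains at most $Ck_i$ points of $\Lambda_T$.

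Let $A\subset P_i\cap\Lambda_T$ have diameter less than $\ell/T$, and let $z\in E_i\cap\Lambda_T$. The translates of $A$ by the vectors $u$ counted in $N_\ell(z)$ are disjoint. They lie in $E(x_i,11n)$, because $|u|_{x_i}\le6n$ by (F4) and (F2). Therefore $\#A\le Ck_i/N_\ell(z)$.

Now group the pairs in $\sigma_T^2(P_i)$ so that $\|x-y\|+T^{-1}$ is comparable to $\ell/T$ in the group with index $\ell$. This is possible since $P_i$ has bounded diameter. A ball of radius $C\ell/T$ is covered by boundedly many sets of diameter less than $\ell/T$, so
\[
\sigma_T^2(P_i)\le CT^{-2n}\sum_\ell(T/\ell)^\gamma\,k_i^2\min_{z\in E_i\cap\Lambda_T}N_\ell(z)^{-1}.
\]
Take square roots, bound the minimum by the average over $z$, and sum over $i\in I^*$. By bounded overlap and~\eqref{ax},
\[
\sum_{i\in I^*}\sigma_T(P_i)\le C\sum_\ell(T/\ell)^{\gamma/2}w_\ell,\qquad
w_\ell=T^{-n}\sum_{\substack{z\in K\cap\Lambda_T\\ \dist(z,\partial K)\le6n/T}}N_\ell(z)^{-1/2}.
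\]
The last sum has at most $CT^{n-1}$ terms, so $w_\ell\le C/T$. On the other hand, we can apply Lemma~\ref{l4}, after rescaling and with $r=3\sqrt n\,T/\ell$, to each of the $\ell^n$ cosets of $\ell\Lambda_T$ in $\Lambda_T$. This gives $w_\ell\le C(T/\ell)^{-\beta_d/2}\log(2T)$. The geometric mean of the two bounds with weights $1-\gamma/\beta_d$ and $\gamma/\beta_d$ yields $(T/\ell)^{\gamma/2}w_\ell\le CT^{\gamma/\beta_d-1}\log(2T)$. There are at most $C\log(2T)$ values of $\ell$.
\end{proof}

\begin{theorem}\label{t2}
Let $\nu$ be a random finite signed measure on $Q$, and let $M_p$, $p\ge2$, be constants.

{\rm(a)} Let $0<\gamma<\beta_c$ and $0<\delta<\kappa(\gamma)$. Suppose that $\nu$ has a jointly measurable density and $\|\nu(P)\|_p\le M_p\sigma(P)$ for all boxes $P$ and all $p\ge2$. Then for each $h>0$ there is a random variable $\Xi_h$ such that, for all $p\ge2$,
\begin{equation}\label{layer}
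|\nu(\inte K)-\nu(\Psi_{K,h})|\le\Xi_h\quad\text{for all }K\in\K^+,\qquad\|\Xi_h\|_p\le Ch^\delta.
\end{equation}
Moreover,
\begin{equation}\label{modul}
\Big\|\sup_{K,K'\in\K,\ \rho(K,K')\le h}|\nu(K)-\nu(K')|\Big\|_p\le Ch^\delta,\qquad 0<h\le1.
\end{equation}

{\rm(b)} Let $0<\gamma<\beta_d$. Suppose that $\nu$ is concentrated on $\Lambda_T$ and $\|\nu(P)\|_p\le M_p\sigma_T(P)$ for all boxes $P$ and all $p\ge2$. Then~\eqref{layer} holds for $h\ge1/T$, with some $\delta=\delta(n,\gamma)>0$.

In both cases $\|\sup_{K\in\K}|\nu(K)|\|_p\le C$. The constants depend only on $n,\gamma,\delta,p$ and the family $(M_q)_{q\ge2}$.
\end{theorem}
\begin{proof}
For a box $P=o+\sum_l[0,1]u_l$ and $t\in[0,1]^n$ put $P(t)=o+\sum_l[t_l,1]u_l$, and let $\nu^\#(P)=\int_{[0,1]^n}|\nu(P(t))|dt$. A smooth function $f$ supported in $\inte P$ satisfies, at every point,
\[
f=\int_{[0,1]^n}(\partial_{u_1}\cdots\partial_{u_n}f)\Big(o+\sum_lt_lu_l\Big)\one_{P(t)}\,dt.
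\]
Therefore
\begin{equation}\label{sharp}
|\nu(f)|\le\nu^\#(P)\sup|\partial_{u_1}\cdots\partial_{u_n}f|.
\end{equation}
By Lemma~\ref{l2}(iii), the edges of $P_i$ satisfy $|u_l|_{x_i}\le10\sqrt n$. So $|\nu(\psi_i)|\le C\nu^\#(P_i)$, and
\begin{equation}\label{atoms}
|\nu(\inte K)-\nu(\Psi_{K,h})|\le C\sum_{i:\,a(x_i)\le h}\nu^\#(P_i).
\end{equation}

(a) Put $R_s=\max_{P\in\mathcal P_s}\nu^\#(P)/\sigma(P)$. This variable does not depend on $K$. As $\|\nu^\#(P)\|_q\le M_q\sigma(P)$, we have $\|R_s\|_p\le M_q(\#\mathcal P_s)^{1/q}$ for all $q\ge p$. Thus $\|R_s\|_p\le Cs^{-\varepsilon}$ for every $\varepsilon>0$. Choose $\varepsilon$ with $\delta+\varepsilon<\kappa(\gamma)$. By Lemma~\ref{l3}, the right-hand side of~\eqref{atoms} is at most
\[
\Xi_h=C\sum_{s\le2h}R_ss^{\delta+\varepsilon},
\]
and~\eqref{layer} follows.

Let $\rho(K,K')\le h\le1$. Denote by $D\in\K^+$ the closed $h$-neighbourhood of $K$ and put $\Psi=\Psi_{D,4h}$. Then $K'\subset D$, and $D$ lies in the $2h$-neighbourhood of $K'$. Comparing support functions, we see that the points of $D$ at distance more than $2h$ from $\partial D$ belong to $\inte K'$. By~\eqref{psi1}, $\Psi$ vanishes outside $\inte K'$. If this interior is empty, then $\nu(K')=\nu(\Psi)=0$. Otherwise we use the decomposition of $K'$ and write
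\[
\nu(K')-\nu(\Psi)=\sum_i\nu\big(\psi_i(1-\Psi)\big).
\]
At each point of $\inte K'$ the local norm of $D$ is at most $3n$ times that of $K'$, by (F1) for $K'$ and (F4) for $D$. Hence, by~\eqref{psi2}, the function $\psi_i(1-\Psi)$ satisfies the bounds in Lemma~\ref{l2}(ii). It is zero unless $E_i$ contains a point within $24nh$ of $\partial D$. Such a point is also within $24nh$ of $\partial K'$, so $a(x_i)\le48nh$ by~\eqref{ax}. Consequently $|\nu(K')-\nu(\Psi)|\le C\Xi_{48nh}$. The same argument applies to $K$, which proves~\eqref{modul}.

(b) Let $s\ge1/T$ and $P\in\mathcal P_s$. The cells $x+[0,1/T)^n$, $x\in P\cap\Lambda_T$, lie in a dilate of $P$ by a bounded factor about its centre. Points in the cells of $x$ and $y$ are at distance at most $\sqrt n(\|x-y\|+T^{-1})$. Hence $\sigma_T(P)\le C\sigma(P)$ and $\|\nu^\#(P)\|_q\le CM_q\sigma(P)$. As $\beta_d\le\beta_c$, the terms of~\eqref{atoms} with $a(x_i)>1/T$ are estimated as in (a).

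Among the other indices, $\nu(\psi_i)=0$ unless $i\in I^*$. A set of $N$ points in $\R^n$ has at most $CN^n$ different intersections with half-spaces. So boxes cut at most $CT^C$ different non-empty sets $A$ out of $Q\cap\Lambda_T$. Let $R$ be the maximum of $|\nu(A)|/\sigma_T(A)$ over these sets. As above, $\|R\|_p\le CT^\varepsilon$ for every $\varepsilon>0$. Since $\nu^\#(P_i)\le R\,\sigma_T(P_i)$, Lemma~\ref{l5} gives
\[
\sum_{i\in I^*}|\nu(\psi_i)|\le CR\,T^{\gamma/\beta_d-1}\log^2(2T).
\]
For $0<\delta<\min\{\kappa(\gamma),1-\gamma/\beta_d\}$ the $L_p$ norm of the right-hand side is at most $CT^{-\delta}\le Ch^\delta$. This proves (b).

Finally, each $K\in\K$ is the decreasing intersection of its open $\varepsilon$-neighbourhoods. So every finite signed measure $\nu$ satisfies
\begin{equation}\label{open}
\sup_{K\in\K}|\nu(K)|\le\sup_{K\in\K^+}|\nu(\inte K)|.
\end{equation}
The last assertion is now~\eqref{layer} with $h=2$.
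\end{proof}

\section{Asymptotic distribution of weighted functionals indexed by convex windows}
We now regard $X_T$, $\tilde X_T$ and $X$ as processes indexed by $\K$. The paths of $X_T$ are continuous, because this measure has a density. The thresholds $\beta_c$ and $\beta_d$ are given by~\eqref{thr}.

\begin{theorem}\label{t3}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold. Then $X_T$ converges weakly in $C(\K)$, as $T\to\infty$, if and only if $\beta<\beta_c$. In this case the limit is a version of $X$. Its paths are almost surely H\"older continuous of every order less than $\kappa(\beta)$, and this is false for every order greater than $\kappa(\beta)$. If $\beta\ge\beta_c$, then $X$ has no continuous version.
\end{theorem}
\begin{proof}
Let $\beta<\beta_c$ and $0<\delta<\kappa(\beta)$. Choose $\gamma\in(\beta,\beta_c)$ with $\delta<\kappa(\gamma)$. By~\eqref{mom}, Theorem~\ref{t2}(a) applies to $X_T$ with constants independent of $T$. The Arzel\`a--Ascoli theorem gives tightness, and Theorem~\ref{t1} identifies the limit. The limit also satisfies~\eqref{modul}. Summing over dyadic $h$ shows that its H\"older seminorm of any order less than $\delta$ is finite almost surely.

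For the converse, take a closed ball $D\subset Q$ on which $g^*$ does not vanish. For small $h$, open half-spaces cut from $D$ disjoint caps $V_1,\dots,V_J$ of height $h$, where $J\ge ch^{-(n-1)/2}$. Removing any subfamily of the caps leaves a convex set, and any two sets obtained in this way are within Hausdorff distance $h$. Remove first the caps on which an additive set function $\nu$ is positive, and then instead those on which it is negative. This gives
\begin{equation}\label{caps}
\sup_{\rho(K,K')\le h}|\nu(K)-\nu(K')|\ge\sum_{j=1}^J|\nu(V_j)|.
\end{equation}
Only finitely many sets are involved. So the supremum for any continuous version of $X$ stochastically dominates $Y_h=\sum_j|X(V_j)|$.

Each cap has diameter at most $C\sqrt h$ and contains a box with sides $c\sqrt h,\dots,c\sqrt h,ch$. In~\eqref{var} we can use either all pairs of points, or only the pairs at distance at most $h$. Hence
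\[
\E X^2(V_j)\ge c\max\big\{h^{n+1-\beta/2},\ h^{(n+1)/2+n-\beta}\big\},\qquad\sum_{j=1}^J\|X(V_j)\|_2\ge ch^{\kappa(\beta)}.
\]
The $L_1$ and $L_2$ norms are equivalent on the $m$-th Wiener chaos. So $\E Y_h\ge c\sum_j\|X(V_j)\|_2\ge c\|Y_h\|_2$, and the Paley--Zygmund inequality yields $\PP(Y_h\ge ch^{\kappa(\beta)})\ge c$ for all small $h$. This excludes almost sure H\"older continuity of any order greater than $\kappa(\beta)$. If $\beta\ge\beta_c$, then $\kappa(\beta)\le0$ and $X$ has no continuous version. By Theorem~\ref{t1}, $X_T$ then has no weak limit in $C(\K)$.
\end{proof}

\begin{remark}
For $n\ge3$, $G(w)=w$, $g^*\equiv1$ and $\alpha=n-2$, the limit $X$ is a multiple of the Gaussian free field. Thus the integrals of the free field have a continuous version on $\K$ exactly when $n\le5$.
\end{remark}

Sums meet a second obstruction, since a convex window can select observations one by one. Recall that $\mathcal D\subset\R^n$ is a \emph{Delone set} if the distances between its points are bounded below by a positive constant and every ball of some fixed radius meets $\mathcal D$. For $\mathcal D=\Z^n$ the next lemma follows from~\cite{BL98}. A closely related bound for points in convex position is given in~\cite{DuT}.

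\begin{lemma}\label{l6}
Let $\mathcal D$ be a Delone set. For all large $r$, every ball of radius $3r$ contains a closed ball $K$ such that $\conv(K\cap\mathcal D)$ has at least $cr^{n(n-1)/(n+1)}$ vertices.
\end{lemma}
\begin{proof}
Place the origin at the centre of the given ball. Let $K$ have radius $r$ and a centre $o$ that is uniformly distributed in $\{\|o\|<2r\}$. Put $\tau=\varepsilon r^{-(n-1)/(n+1)}$. There are at least $cr^n$ points $x\in\mathcal D$ with $\|x\|<r$. For each of them the event $r-\tau\le\|x-o\|\le r$ has probability at least $c\tau/r$. Given this event, $e=(x-o)/\|x-o\|$ is uniform on the unit sphere.

On this event, $x$ is a vertex unless there is $u\ne0$ with $x+u\in K\cap\mathcal D$ and $\langle u,e\rangle\ge0$. Such a vector satisfies $2\|x-o\|\langle u,e\rangle+\|u\|^2\le2r\tau$. Hence $\|u\|\le\sqrt{2r\tau}$ and $0\le\langle u,e\rangle\le2\tau$. For a fixed $u$ the last condition has conditional probability at most $C\tau/\|u\|$. As $\mathcal D$ is separated, these probabilities sum to at most $C\tau(r\tau)^{(n-1)/2}=C\varepsilon^{(n+1)/2}$, which is less than $1/2$ for a small fixed $\varepsilon$. The expected number of vertices is therefore at least $cr^{n-1}\tau$.
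\end{proof}

\begin{theorem}\label{t4}
Let Assumptions~{\rm\ref{a1}--\ref{a3}} hold.

{\rm(a)} If $\beta<\beta_d$, which is always so for $n=2,3$, then for all $p\ge2$
\begin{equation}\label{equiv}
\lim_{T\to\infty}\E\sup_{K\in\K}|\tilde X_T(K)-X_T(K)|^p=0,
\end{equation}
and $\tilde X_T$ converges weakly in $\ell^\infty(\K)$ to the continuous version of $X$.

{\rm(b)} With probability tending to one,
\begin{equation}\label{jump}
\inf_{f\in C(\K)}\ \sup_{K\in\K}|\tilde X_T(K)-f(K)|\ge c\,T^{\frac\beta2-\frac{2n}{n+1}}L^{-m/2}(T).
\end{equation}
In particular, if $\beta>\beta_d$, then $\sup_K|\tilde X_T(K)|$ and $\sup_K|\tilde X_T(K)-X_T(K)|$ tend to infinity in probability. If $\beta=\beta_d$ and $\liminf_{T\to\infty}L(T)<\infty$, then both conclusions of {\rm(a)} fail. Part {\rm(b)} remains true if $\Z^n$ is replaced by any Delone set in the definition of $\tilde X_T$.
\end{theorem}
\begin{proof}
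(a) Choose $\gamma\in(\beta,\beta_d)$ and put $\nu_T=\tilde X_T-X_T$. By~\eqref{mom}, Theorem~\ref{t2} applies to both $X_T$ and $\tilde X_T$. By~\eqref{psi2} and~\eqref{sharp}, $|\nu_T(\Psi_{K,h})|\le Ch^{-n}\nu_T^\#(Q^+)$ for all $K\in\K^+$. Together with~\eqref{layer} and~\eqref{open}, this gives, for some $\delta>0$ and all $h\ge1/T$,
\begin{equation}\label{red}
\Big\|\sup_{K\in\K}|\nu_T(K)|\Big\|_p\le Ch^\delta+Ch^{-n}\int_{[0,1]^n}\|\nu_T(Q^+(t)\cap Q)\|_p\,dt.
\end{equation}
The sets $Q^+(t)\cap Q$ are rectangles. The integrand is bounded by~\eqref{mom} and tends to zero by Theorem~\ref{t1}. Letting $T\to\infty$ and then $h\to0$ proves~\eqref{equiv}. Weak convergence follows from Theorem~\ref{t3}.

(b) Let $\mathcal D$ be the sampling set and $D\subset Q$ a ball on which $|g_T|\ge c$ for all large $T$. By Lemma~\ref{l6}, $TD$ contains a non-random polytope $\Pi$ whose set of vertices $\mathcal V$ lies in $\mathcal D$ and has $\#\mathcal V\ge cT^{n(n-1)/(n+1)}$. Cutting off small corners of $\Pi$ removes any prescribed subset of $\mathcal V$ and no other point of $\mathcal D$. Let $K_+$ and $K_-$ be obtained from $T^{-1}\Pi$ by removing in this way the vertices with positive and with negative terms, respectively. Then
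\[
\tilde X_T(K_-)-\tilde X_T(K_+)=d_T^{-1}\sum_{t\in\mathcal V}|g_T(t/T)G(\xi(t))|.
\]
As the corners shrink, $f(K_-)-f(K_+)\to0$ for each $f\in C(\K)$. Hence the left-hand side of~\eqref{jump} is at least $cd_T^{-1}\sum_{t\in\mathcal V}|G(\xi(t))|$.

By the Hermite expansion, the covariance of $|G(\xi(s))|$ and $|G(\xi(t))|$ is at most $CB(\|s-t\|)$, which vanishes at infinity. Since $\mathcal V$ is separated and $\#\mathcal V\to\infty$, the average of $|G(\xi(t))|$ over $\mathcal V$ converges in $L_2$ to $\E|G(\xi(0))|>0$. This proves~\eqref{jump}. If $\beta_d\le\beta<n$, then $\beta_d=4n/(n+1)$. The remaining claims follow by taking $f=0$ and $f=X_T$, and by noting that the distance to $C(\K)$ is a continuous function on $\ell^\infty(\K)$.
\end{proof}

\begin{remark}
Take $n=4$, $B(r)=(1+r^2)^{-5/6}$, $G=H_2$ and $g_T=\one_Q$. Then $\beta=10/3$ lies between $\beta_d=16/5$ and $\beta_c=7/2$. The maximum of the normalised integrals over convex windows converges in law to the maximum of a continuous Rosenblatt-type process, while the supremum of the absolute values of the normalised sums tends to infinity.
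\end{remark}

The gap can be closed without further observations. For $A\subset Q$ define the smoothed sums, as in~\cite{AP},
\[
\hat X_T(A)=\frac1{d_T}\sum_{i\in\Z^n}\big|TA\cap(i+[0,1)^n)\big|\,g_T(i/T)G(\xi(i)).
\]

\begin{theorem}\label{t5}
If Assumptions~{\rm\ref{a1}--\ref{a3}} hold and $\beta<\beta_c$, then~\eqref{equiv} holds with $\hat X_T$ in place of $\tilde X_T$.
\end{theorem}
\begin{proof}
The measure $\hat X_T$ has a density. Take $\gamma\in(\beta,\beta_c)$. If $Tx$ and $Ty$ lie in the cells of $i$ and $j$, then $\|x-y\|\le\sqrt n(\|i-j\|+1)/T$. So Lemma~\ref{l1} and~\eqref{pot} give $\|\hat X_T(P)\|_p\le C\sigma(P)$, and Theorem~\ref{t2}(a) yields~\eqref{red} for $\nu_T=\hat X_T-X_T$. For a rectangle $A\subset Q$ the coefficients of $\hat X_T(A)$ and $\tilde X_T(A)$ differ at only $O(T^{n-1})$ sites. By~\eqref{schur} and Theorem~\ref{t1}, $\|\nu_T(A)\|_p\to0$, and we conclude as before.
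\end{proof}

\section{Maximal functionals and applications}
Suppose that $\beta<\beta_d$. By Theorem~\ref{t4}, a sum can be replaced by an integral over any convex window $K_T\in\K$ chosen from the data. If $K_T$ converges in probability to a non-random $K$, then $\tilde X_T(K_T)$ converges in law to $X(K)$. Also, the scan statistic $\sup_K|\tilde X_T(K)|$ converges in law to $\sup_K|X(K)|$.

The next result gives the growth exponent of such maxima on both sides of the thresholds, including the case of short-range dependence.

\begin{theorem}\label{t6}
Let Assumptions~{\rm\ref{a1}} and~{\rm\ref{a2}} hold, but allow any $\beta=m\alpha>0$. Then, as $T\to\infty$,
\begin{align*}
\E\sup_{K\in\K}\Big|\int_{TK}G(\xi(t))dt\Big|&=T^{\,n-\frac12\min\{\beta,\beta_c\}+o(1)},\\
\E\sup_{K\in\K}\Big|\sum_{i\in TK\cap\Z^n}G(\xi(i))\Big|&=T^{\,n-\frac12\min\{\beta,\beta_d\}+o(1)}.
\end{align*}
\end{theorem}
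\begin{proof}
If $\gamma<m\alpha$, then $B^m(r)\le C(1+r)^{-\gamma}$. By Lemma~\ref{l1}, the bounds~\eqref{mom} then hold with $g_T=\one_Q$ and with $d_T$ replaced by $T^{n-\gamma/2}$. Theorem~\ref{t2} gives
\begin{equation}\label{max}
\Big\|\sup_{K\in\K}\Big|\int_{TK}G(\xi(t))dt\Big|\Big\|_p\le CT^{n-\gamma/2},\qquad0<\gamma<\min\{m\alpha,\beta_c\},
\end{equation}
and the same for sums with $\beta_d$ in place of $\beta_c$. This proves the upper bounds.

Let $Y(A)=\int_AG(\xi(t))dt$ and $v^2(A)=\int_A\int_AB^m(\|s-t\|)ds\,dt$. Since $B>0$, we have $\|Y(A)\|_2\ge cv(A)$, while $\|Y(A)\|_4\le Cv(A)$ by Lemma~\ref{l1}. By H\"older's inequality, $\E|Y(A)|\ge cv(A)$. The window $A=TQ$ gives the lower bounds $cT^nB^{m/2}(T)$ and $cT^{n/2}$, and the same argument works for sums.

For integrals we also use~\eqref{caps}. With $h=1/T$ there are at least $cT^{(n-1)/2}$ caps, and $v^2(TV_j)\ge cT^{(n-1)/2}$. This gives the lower bound $cT^{n-(n+3)/4}$. With $h=T^{-2}$ there are at least $cT^{n-1}$ caps. Each $TV_j$ then has bounded diameter and volume at least $c/T$, so $v(TV_j)\ge c/T$. This gives $cT^{n-2}$. For sums, removing vertices as in the proof of Theorem~\ref{t4}(b) gives $cT^{n(n-1)/(n+1)}$. In each case the largest lower exponent is the stated one.
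\end{proof}

Our last result is a reduction principle for sojourn measures which is uniform in both the level and the window. For intervals and Gaussian sequences it is due to Dehling and Taqqu~\cite{DeT}.

\begin{theorem}\label{t7}
Let Assumption~{\rm\ref{a1}} hold, and let $d_T$, $X_T$ and $X$ correspond to $G(w)=w$ and $g_T=\one_Q$. Put
\[
S_T(K,u)=\frac1{d_T}\int_{TK}\big(\one_{\{\xi(t)>u\}}-\PP(\xi(0)>u)\big)dt.
\]
If $\alpha<\beta_c$, then $\sup_{K\in\K,\,u\in\R}|S_T(K,u)-\phi(u)X_T(K)|\to0$ in probability, and $S_T$ converges weakly in $\ell^\infty(\K\times\R)$ to $\phi(u)X(K)$. If $\alpha<\beta_d$, the same is true when the integral in $S_T$ is replaced by the sum over $TK\cap\Z^n$.
\end{theorem}
\begin{proof}
The functions $G_u(w)=\one_{\{w>u\}}-\PP(\xi(0)>u)-\phi(u)w$ are centred and have Hermite rank at least two. Their moments of each order are bounded uniformly in $u$. The proof of~\eqref{max} used only a lower bound on the rank and upper bounds on the moments. So it applies to $G_u$, uniformly in $u$, with $m=2$ and $\alpha<\gamma<\min\{2\alpha,\beta_c\}$. Hence $R_T(u)=\sup_K|S_T(K,u)-\phi(u)X_T(K)|$ satisfies $\|R_T(u)\|_p\le CT^{-(\gamma-\alpha)/4}$ for all $p$.

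Let $-\infty=u_0<\dots<u_J=\infty$, $J=\lceil T^n\rceil$, divide the line into intervals of equal Gaussian measure, and put $R_T(\pm\infty)=0$. Taking $p$ large, we get $\max_jR_T(u_j)\to0$ in probability. As the indicator is monotone in $u$,
\[
\sup_uR_T(u)\le\max_jR_T(u_j)+Cd_T^{-1}+\varepsilon_T\sup_K|X_T(K)|,
\]
where $\varepsilon_T\to0$ is the largest oscillation of $\phi$ on these intervals. Theorem~\ref{t3} completes the proof for integrals. For sums we repeat the argument with $\beta_d$ and $\tilde X_T$, and then apply~\eqref{equiv}.
\end{proof}

\begin{remark}
A centred indicator of a half-line has Hermite rank one. So Theorems~{\rm\ref{t3}} and~{\rm\ref{t4}} show that, within the range $\alpha<n$, the thresholds for weak convergence in Theorem~{\rm\ref{t7}} cannot be increased, even for a single level $u$.
\end{remark}

\section{Conclusion}
Under Assumptions~\ref{a1}--\ref{a3}, the non-central limit theorem holds uniformly over convex windows up to the threshold $\beta_c$ for integrals and up to $\beta_d$ for sums. In dimensions two and three these thresholds impose no restriction on long-range dependent fields. In higher dimensions they differ, and in the range between them the equivalence of the two functionals is lost for ordinary sums and recovered for smoothed ones. The maximal inequalities of Theorem~\ref{t2} use only moment bounds on boxes, so they are not limited to functions of Gaussian fields.

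The following questions are not settled here:
\begin{itemize}
\item whether~\eqref{equiv} holds in the remaining boundary case $n\ge4$, $\beta=\beta_d$, $L(T)\to\infty$;
\item how many moments of $G(\xi(0))$ are really needed in Theorems~\ref{t3} and~\ref{t4};
\item what the limit laws of the maxima in Theorem~\ref{t6} are above the thresholds.
\end{itemize}

\end{document}
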